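# The Limits of Closed-Form Solutions for Inventory Management with Known Means and Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mamani, Nassiri, and Wagner give closed-form order quantities for an $n$-period inventory problem in which only the means and covariance matrix of demand are known. We ask how close any such rule can come to the smallest worst-case expected holding and shortage cost that this information permits. The answer changes abruptly when every mean lies $\sqrt{2\ln n}$ standard deviations above the lowest possible demand. Suppose that only $\sqrt{\gamma\ln n}$ standard deviations are guaranteed, with $\gamma<2$. Then no dynamic policy given by polynomial-size formulas in sums, products, minima, and maxima has a finite approximation ratio. Unless P = NP, no polynomial-time dynamic policy has ratio $2^n$, and the best polynomial-time static ratio is exactly that of holding no safety stock. For $\gamma>2$ and large $n$, a calibrated Mamani–Nassiri–Wagner plan has a strictly better static ratio. A closed-form dynamic policy then also has a constant ratio, provided that demand has a fixed positive floor and bounded means.

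## 1. Introduction

A firm can usually estimate the means and covariances of its demands more easily than their joint distribution. It also prefers ordering rules that can be inspected and placed in a spreadsheet. Mamani et al. (2017), hereafter MNW, meet both needs. They convert the means and covariance matrix into an uncertainty set and derive static and rolling horizon orders in closed form.

MNW note in their Remarks 1 and 4 that these formulas give up some optimality. The formulas also use only part of the covariance matrix, namely the variances of individual and cumulative demands. One might therefore hope for a better formula that is provably near the best decision the data allow. The most promising case is the one MNW call symmetric, where $\mu_i-\Gamma\sigma_i\ge0$ in every period, so that the nonnegativity of demand appears irrelevant.

In this paper we show that this hope fails for every fixed $\Gamma$, and we find how fast $\Gamma$ must grow with the horizon to restore it. Over a long horizon, many nonnegativity constraints, each far from the mean, can jointly confine demand to a finite set. That set can encode an arbitrary computation.

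Our benchmark is the worst-case expected cost over all distributions with the given moments. MNW optimize a different, set-based objective and claim no guarantee against this benchmark. Our results limit what can be obtained from their data and do not contradict their theorems.

### 1.1. Literature Review

The benchmark originates with Scarf (1958), who solves the one-period problem; see also Gallego and Moon (1993). Xin and Goldberg (2021, 2022) study multiperiod versions with marginal moments or martingale demand, and Leng et al. (2026) derive explicit policies for an extension of the martingale model. These models do not prescribe a general covariance matrix. See and Sim (2010) use covariance information through truncated linear rules. For set-based models, Bertsimas et al. (2010) show that coupling constraints can make affine policies suboptimal, and El Housni and Goyal (2021) obtain an unbounded gap in a two-stage network. Our lower bounds concern a single stock and much broader classes of policies.

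The closest hardness results concern exact computation. Bertsimas and Popescu (2005) prove that tight probability bounds from two moments on the nonnegative orthant are NP-hard to find. Dickinson and Gijben (2014) prove hardness of the associated feasibility problem, complete positivity. Hanasusanto et al. (2015) prove NP-hardness of a multi-item newsvendor model. We obtain inapproximability of the ordering decision, even when the moments are promised to be feasible and all coefficients of variation tend to zero. Cristi et al. (2026) show that distributions with equal moments can require incompatible orders. That is a limit on information, whereas our benchmark has the same information as the policy being judged.

We borrow several ideas. Burer (2009) uses moment identities and nonnegativity to force binary variables. That device does not suffice here, because a nonconstant binary variable or its complement has coefficient of variation at least one. Our replacement is a polytope that touches a sphere only at prescribed points, as in the uniqueness condition for nonnegative factorization of Huang et al. (2014). The scale $\sqrt{\log n}$ is familiar from semidefinite relaxation gaps (Nemirovski et al. 1999, Alon et al. 2006). Lemma 3 adapts standard zero-knowledge and secret-sharing techniques (Goldreich et al. 1991, Ishai et al. 2003). Theorem 3 counts oscillations, in the spirit of Telgarsky (2016).

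### 1.2. Contributions

Let $h$ and $s$ be the unit holding and shortage costs. Suppose that every mean is at least $\sqrt{\gamma\ln n}$ standard deviations above the demand floor.

- **An exact static limit.** For $\gamma<2$, the best polynomial-time ratio is $(s+h)/\min\{s,h\}$ unless P = NP. Ordering the mean demand attains it.
- **Two dynamic lower bounds.** For $\gamma<2$, polynomial-size closed forms have no finite ratio, whatever their coefficients. This result is unconditional. Unless P = NP, no polynomial-time policy has ratio $2^n$.
- **Sharpness of the constant 2.** For $\gamma>2$, a calibration of the static MNW formula beats the static limit. At a 95% service level, the asymptotic ratio falls from 20 to at most 2.12. With a fixed positive floor and bounded means, a closed-form dynamic policy has the same guarantee, and it is asymptotically optimal when $s=h$.

### 1.3. Paper Outline

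Section 2 presents the model and four lemmas. Sections 3 and 4 treat the static and dynamic problems, and Section 5 concludes. The appendix contains the proofs.

## 2. Preliminaries

### 2.1. Notation and Benchmarks

Fix rational costs $h,s>0$ and a rational demand floor $\ell\ge0$. The case $\ell=0$ is plain nonnegativity. An *instance* consists of a mean vector $\mu$ and a covariance matrix $\Sigma$ with diagonal entries $\sigma_i^2$. Let $\mathcal P$ be the set of distributions on $[\ell,\infty)^n$ with exactly these moments. We consider only instances with $\mathcal P\neq\emptyset$.

Initial inventory and lead times are zero, and shortages are backordered. The order $q_i\ge0$ is a measurable function of the earlier demands $d_1,\dots,d_{i-1}$. Write $Q_i$ and $D_i$ for cumulative orders and demands, $I_i=Q_i-D_i$, and $g(t)=\max\{ht,-st\}$. The *cost* of a policy is
$$\sup_{P\in\mathcal P}E_P\sum_{i=1}^n g(I_i).$$
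Let $\mathrm{OPT}_D$ be its infimum over all policies, and $\mathrm{OPT}_S$ its infimum over *static plans*, whose orders are constants. Purchase costs are excluded from all ratios. If the final position is settled at the purchase price, they are the same for every policy.

An instance has *margin* $\Gamma$ if $\mu_i-\Gamma\sigma_i\ge\ell$ for all $i$. For $\ell=0$ this is MNW's symmetry condition. Let $\mathcal I(\gamma)$ be the class of instances with margin $\sqrt{\gamma\ln n}$.

With $\varphi$ and $\Phi$ the standard normal density and distribution function, put
$$\beta=\frac{s}{s+h},\quad z=\frac{s-h}{2\sqrt{sh}},\quad \kappa=\sqrt{1+z^2}=\frac{s+h}{2\sqrt{sh}},\quad \rho=\frac{\sqrt{\beta(1-\beta)}}{\varphi(\Phi^{-1}(\beta))}.$$
Unmarked norms are Euclidean for vectors and operator norms for matrices. Algorithms are deterministic and receive rational data in binary.

### 2.2. Moments That Confine Demand to a Finite Set

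Our constructions rest on the following geometric fact.

**Lemma 1.** *Fix a rational $\alpha\in(0,1/20]$. For every sufficiently large integer $\Gamma$, one can construct in time $e^{O(\Gamma^2)}$ a multiple $r=O(\Gamma^2)$ of 54 and a set $W=-W$ of nonzero rational vectors in $[-1,1]^r$ such that $|W|\le e^{(1+9\alpha)\Gamma^2/2}$, every $w\in W$ satisfies $\|w\|^2\le r/(\Gamma+1)^2$, and*
$$\max_{w\in W}w\cdot y\ \ge\ \|y\|_\infty+\sqrt{\|y\|^2-\|y\|_\infty^2}\qquad\text{for all }y\in\mathbb R^r.\tag{1}$$

Thus the constraints $1+w\cdot y\ge0$ keep $y$ in the unit ball, and allow it to reach the sphere only at signed coordinate vectors. Each constraint will be the floor constraint of one period.

A *label system* consists of random variables $J_1,\dots,J_N$, each uniform on a set whose size divides 54, and *signs* $x_1,\dots,x_K\in\{\pm1\}$, each a mean-zero function of one label. Its *pair laws* are the joint distributions of pairs of labels. An assignment of values to all labels is *consistent* if each pair of its values has positive probability.

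We turn a label system into demands as follows. Append an independent uniform filler to each $J_t$ so that it becomes uniform on $\{1,\dots,r\}$, and let $y^t\in\mathbb R^r$ be the corresponding coordinate vector. Choose $\eta\in(0,1/\Gamma]$, vectors $a_1,\dots,a_m$ with $\|a_i\|_1\le1/\Gamma$, and a horizon
$$n\ge n_0:=m+N(r+|W|).$$
The numbers $d_i-\ell-1$ run through four lists, in this order:

1. *Head periods:* $a_i\cdot x$, for $i=1,\dots,m$.
2. *Signal periods:* $\eta(y^t_j-1/r)$, for $j=1,\dots,r$, one label $t$ after another.
3. *Check periods:* $w\cdot y^t$, for all $t$ and $w\in W$, with $w$ and $-w$ adjacent.
4. *Idle periods:* zero, until period $n$.

We call the law of $d$ the *reference distribution*, and its moments define the instance. Let $\mathcal S$ be the finite set of demand vectors obtained from consistent assignments and arbitrary fillers.

**Lemma 2.** *This instance has margin $\Gamma$ and satisfies $|\mu_i-\ell-1|\le1/(\Gamma+1)$. It is computable in polynomial time from the pair laws and the chosen parameters. Every $P\in\mathcal P$ is supported on $\mathcal S$.*

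Pair laws can impose any NP condition on the signs, and they can be written down without knowing how to satisfy it.

**Lemma 3.** *Given a Boolean circuit, let $A\subseteq\{\pm1\}^K$ be the set of inputs $x$ that it accepts for some value of its auxiliary inputs. Let $H$ be a rational matrix, and suppose that some distribution on $A$ has $Ex=0$ and $Exx'=H$. From the circuit and $H$ alone, one can compute pair laws in polynomial time such that:*

*(a) every such distribution is the law of the signs in a label system with these pair laws;*

*(b) every consistent assignment has $x\in A$.*

**Choice of parameters.** Given $\gamma\in(0,2)$, choose $\alpha$ with $(1+9\alpha)\gamma<2$, and an integer $\Gamma$ between $\sqrt{\gamma\ln n}$ and $\sqrt{\gamma\ln n}+2$. Lemma 1 then takes time polynomial in $n$. For some $\delta>0$ and all large $n$, it gives $r+|W|\le n^{1-2\delta}$. Hence
$$m,N\le n^\delta+1\quad\Longrightarrow\quad n_0=O(n^{1-\delta}),\tag{2}$$
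and the instance belongs to $\mathcal I(\gamma)$. All of our hard instances have means between $\ell+\frac12$ and $\ell+\frac32$.

### 2.3. Moments That Admit Nearly Normal Demand

Above the threshold, such confinement is impossible. Let $\hat d_i$ be the least-squares affine forecast of $d_i$ from $d_1,\dots,d_{i-1}$, and let $\tau_i\le\sigma_i$ be the standard deviation of its error. The forecast coefficients and $\tau_i$ depend only on $(\mu,\Sigma)$. Gram–Schmidt orthogonalization gives a lower triangular $\Lambda$ with diagonal $(\tau_i)$ and $\Lambda\Lambda'=\Sigma$.

**Lemma 4.** *Fix a random variable $\zeta$ with mean zero, variance one, and $Ee^{t\zeta}\le e^{vt^2/2}$ for all $t$, where $v\ge1$. Let $\xi$ consist of $n$ independent copies of $\zeta$, and fix $\gamma>2v$. For every instance in $\mathcal I(\gamma)$, some $P\in\mathcal P$ is within total variation distance $o(1)$ of the law of $\mu+\Lambda\xi$, uniformly over instances as $n\to\infty$.*

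## 3. Order Quantities for the Static Problem

### 3.1. Margins Below the Threshold

**Theorem 1.** *(a) On every instance, the plan $q_i=\mu_i$ costs at most $\frac{s+h}{\min\{s,h\}}\mathrm{OPT}_S$.*

*(b) Fix $\gamma\in(0,2)$ and $\rho_0<\frac{s+h}{\min\{s,h\}}$. Unless P = NP, no polynomial-time algorithm finds a static plan of cost at most $\rho_0\,\mathrm{OPT}_S$ on every instance in $\mathcal I(\gamma)$.*

The plan in part (a) never reads $\Sigma$. On this class, efficient use of the covariance matrix cannot improve the constant in the guarantee. In the hard instances, the moments force cumulative demand to follow one of two skewed distributions. These call for very different safety stocks, and deciding which one is forced is NP-hard.

### 3.2. Margins Above the Threshold

Let $\varsigma_i$ be the standard deviation of $D_i$, and consider
$$Q_i=\sum_{j\le i}\mu_j+z\varsigma_i.\tag{3}$$
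Since $|\varsigma_i-\varsigma_{i-1}|\le\sigma_i$, margin $\kappa$ makes these orders nonnegative. It also places both cumulative paths $\sum_{j\le i}\mu_j\pm\kappa\varsigma_i$ in MNW's set $\Omega_{\rm CLT}$ with $\Gamma_i=\hat\Gamma_i=\kappa$. Thus (3) is exactly the plan of their Lemma 2 under this calibration.

**Theorem 2.** *Fix $\gamma>2$. Uniformly on $\mathcal I(\gamma)$ as $n\to\infty$, plan (3) costs at most $(\rho+o(1))\mathrm{OPT}_S$.*

Concavity of $\varphi\circ\Phi^{-1}$ gives $\varphi(\Phi^{-1}(\beta))\ge\sqrt{2/\pi}\min\{\beta,1-\beta\}$. Hence $\rho<0.63\,(s+h)/\min\{s,h\}$, and the attainable ratio jumps at every service level.

**Table 1.** Static ratios on the two sides of the threshold

| Service level $\beta$ | 50% | 75% | 90% | 95% | 98% |
|---|---|---|---|---|---|
| $\gamma<2$: best possible unless P = NP | 2 | 4 | 10 | 20 | 50 |
| $\gamma>2$: guarantee $\rho$, rounded up | 1.26 | 1.37 | 1.71 | 2.12 | 2.90 |

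## 4. Policies for the Dynamic Problem

### 4.1. Margins Below the Threshold

A policy is a *closed form of size $S$* if each $Q_i$ is an expression tree with at most $S$ leaves. The leaves are past demands or real constants, and the operations are $+$, $\times$, $\min$, and $\max$. The tree and its constants may depend arbitrarily on the instance, so square roots of the data and unlimited offline optimization are allowed.

The rolling horizon policy in MNW's Theorem 5 has size $O(n^2)$ for every choice of its parameters. Affine policies, truncated affine policies, and polynomial policies of fixed degree also have polynomial size.

**Theorem 3.** *Fix $\gamma\in(0,2)$. There is $b>0$ such that, for all large $n$ and every $\varepsilon>0$, some instance in $\mathcal I(\gamma)$ has $\mathrm{OPT}_D\le\varepsilon$, while every closed form of size at most $\exp(n^b)$ costs at least $n^b$.*

*If only a fixed margin is required, the size bound improves to $\exp(b\sqrt n)$ and the cost bound to $bn$, with $b$ depending on that margin and the costs.*

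In these instances a good policy reads the binary digits of the first demand, which a short formula cannot do. The next result shows that allowing further efficient operations does not rescue a guarantee.

**Theorem 4.** *Fix $\gamma\in(0,2)$. Unless P = NP, no polynomial-time algorithm that maps $(\mu,\Sigma,d_1,\dots,d_{i-1})$ to $q_i$ has cost at most $2^n\,\mathrm{OPT}_D$ on every instance in $\mathcal I(\gamma)$.*

### 4.2. Margins Above the Threshold

We apply Scarf's safety factor to the linear forecast error:
$$q_i=\max\{\hat d_i+z\tau_i-I_{i-1},\,0\}.\tag{4}$$
This is a closed form of size $O(n^2)$.

**Theorem 5.** *Let $\ell>0$ and fix $\gamma>2$. Uniformly on $\mathcal I(\gamma)$ as $n\to\infty$, policy (4) costs at most*
$$(\rho+o(1))\Big(1+\frac{\kappa^2\sqrt{h/s}}{2\ell}\max_i\sigma_i\Big)\mathrm{OPT}_D.$$
*If $\gamma>2\kappa^2$, then $\rho$ can be replaced by 1.*

With bounded means, the margin forces $\max_i\sigma_i\to0$. For example, take $s=h$, so that $\kappa=1$, a floor $\ell=1$, and means of at most 3. For every $\gamma>2$, policy (4) is asymptotically optimal. For every $\gamma<2$, no polynomial-size closed form has a finite ratio.

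**Remark 1.** Policy (4) needs the positive floor. Let $\ell=0$, $s\ge h$, and $d_1=\dots=d_n$ with mean 1 and standard deviation $1/\Gamma$. Demand can vanish with probability $1/(1+\Gamma^2)$, so (4) costs at least $hn/(1+\Gamma^2)$. Waiting one period before ordering costs only $s$. Theorems 1–4 hold for every $\ell\ge0$.

### 4.3. Nonsingular Covariance Matrices

The construction in Section 2.2 has exact linear dependencies among demands. They can be removed by a small perturbation.

**Proposition 1.** *Theorems 1(b), 3, and 4 remain true when $\Sigma$ must be positive definite.*

## 5. Managerial Implications and Conclusion

A mean three standard deviations above zero does not justify ignoring nonnegativity once a full covariance matrix is prescribed. The required margin grows as $\sqrt{2\ln n}$. Above it, the static MNW formula has a guarantee under the calibration $\Gamma_i=\hat\Gamma_i=\kappa$. Below it, a better general guarantee requires further assumptions on demand, unless P = NP.

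These are worst-case results. They treat the moments as exact and use ill-conditioned covariance matrices, so they do not predict poor performance on typical data. We have not determined the best constants just above the threshold, except in the dynamic case $s=h$ with a positive floor and bounded means. We also leave open whether some efficient dynamic policy has a constant ratio above the threshold when $\ell=0$.

## Appendix. Proofs

### Proof of Lemma 1

Constants may depend on $\alpha$. Choose a multiple $r$ of 54 with $R^2:=r/\Gamma^2\in[10/\alpha,11/\alpha]$. Put $\omega=\alpha/(R+2)$, and use a grid of spacing $1/k$, where $k$ is an integer with $\sqrt r/\omega\le k=O(\sqrt r)$. Rounding coordinates toward zero moves a vector by at most $\omega$. Grid points of norm at most $R$ correspond to integer vectors of 1-norm $O(r)$, so there are $e^{O(r)}$ of them.

A *target* is a nonzero grid point $u$ with $\|u\|\le1$ and $\|u\|_\infty\le\frac34\|u\|$. A *candidate* is a grid point $v\in[-1,1]^r$ with $\|v\|^2+3\le r/(\Gamma+1)^2$. It *covers* $u$ if $v\cdot u\ge(1+\alpha)\|u\|$.

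*Covering the targets.* Let $G$ be standard normal in $\mathbb R^r$, and let $v$ be the rounding of $G/((1+\alpha)\Gamma)$. For a target $u$, write $G=tu/\|u\|+G^\perp$, where $G^\perp$ is orthogonal to $u$ and independent of $t$. Put $T=(1+4\alpha)\Gamma$. For large $\Gamma$, the event
$$T\le t\le T+1,\qquad\|G^\perp\|_\infty\le\Gamma/10,\qquad\|G^\perp\|^2\le r+4\sqrt r$$
has probability at least $p:=\varphi(T+1)/2$. Indeed, the second condition fails with probability at most $2re^{-\Gamma^2/200}$, and the third with probability at most $1/8$ by Chebyshev's inequality.

On this event, $\|G\|_\infty\le\frac34(T+1)+\Gamma/10\le(1+\alpha)\Gamma$ and $\|G\|^2\le r+2\Gamma^2$. Therefore
$$\|v\|^2+3\le\frac{R^2}{1+\alpha}+5\le R^2-4\le\frac r{(\Gamma+1)^2},\qquad \frac{v\cdot u}{\|u\|}\ge\frac{1+4\alpha}{1+\alpha}-\omega\ge1+\alpha.$$
So $v$ is a candidate covering $u$. By averaging, some candidate covers a fraction $p$ of any given set of targets. The greedy algorithm thus finds a cover $V$ of size $O(r/p)$ in time $e^{O(r)}$.

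Form $W$ by taking each vector in $V\cup(-V)\cup\{0\}$ and overwriting any three coordinates with any values in $\{\pm1\}$. The norm bound holds by the definition of a candidate. The size bound holds because $|W|=O(r^4/p)$ and $(1+4\alpha)^2<1+9\alpha$.

*Verifying (1).* Index the coordinates so that $|y_1|\ge|y_2|\ge\cdots$, and let $\tilde y$ be $y$ with its first three coordinates set to zero. The right side of (1) is $|y_1|+(y_2^2+y_3^2+\|\tilde y\|^2)^{1/2}$.

If $\|\tilde y\|^2\le2y_4^2$, then $\|\tilde y\|^2\le2|y_2y_3|$. Overwriting the zero vector gives $w\cdot y=|y_1|+|y_2|+|y_3|$, which suffices.

Otherwise all coordinates of $\tilde y/\|\tilde y\|$ are below $1/\sqrt2$ in magnitude. Its rounding has norm at least $1-\omega\ge0.95$ and is therefore a target. Some $v\in V$ then satisfies
$$v\cdot\tilde y/\|\tilde y\|\ge(1+\alpha)(1-\omega)-R\omega\ge1.$$
Overwriting $v$ gives $w\cdot y\ge|y_1|+|y_2|+|y_3|+\|\tilde y\|$, which also suffices. ∎

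### Proof of Lemma 2

The reference demands lie in $[\ell,\ell+2]$. Head, signal, and idle periods have mean $\ell+1$ and standard deviation at most $1/\Gamma$. In a check period,
$$E(w\cdot y^t)^2=\|w\|^2/r\le(\Gamma+1)^{-2}.$$
Hence $|\mu_i-\ell-1|$ and $\sigma_i$ are at most $1/(\Gamma+1)$, which gives margin $\Gamma$. The demands are affine in $y=(y^t)_t$, whose first two moments are determined by the pair laws. This proves the computational claim.

Now take any $P\in\mathcal P$, and define $y$ from $d$ by inverting the signal formulas. Then $y$ has the same first two moments as under the reference distribution. The difference between $d_i$ and its listed affine expression in $y$ is an affine function of $d$. Its mean square is zero under the reference distribution, and hence under $P$. So all the listed formulas hold almost surely.

The floor constraints in the check periods and $W=-W$ give $\max_w w\cdot y^t\le1$. Write $u=\|y^t\|_\infty$ and $v=(\|y^t\|^2-u^2)^{1/2}$. By (1),
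$$\|y^t\|^2+2uv\le1.$$
Since $E\|y^t\|^2=1$, almost surely $\|y^t\|=1$ and $v=0$. Thus $y^t$ is a signed coordinate vector, and $E\sum_jy^t_j=1$ forces the sign to be positive.

The pair probabilities of the resulting labels are sums of second moments of $y$. They therefore equal the prescribed ones, and the labels are almost surely consistent. ∎

### Proof of Lemma 3

We use the standard reduction from circuits through 3-SAT to graph 3-coloring (Garey et al. 1976). It produces a simple graph with adjacent vertices $o,o'$ and distinct further vertices $v_1,\dots,v_K$ adjacent to $o$. A vector $x$ belongs to $A$ if and only if some proper coloring $c$ with values in $\mathbb F_3$ satisfies
$$c_{v_k}-c_o=x_k(c_{o'}-c_o)\quad\text{for all }k.\tag{5}$$
Here $o'$ carries the color "true" and $o$ the color unused by literals.

We create *tests* $i$, each with a multiplier $\epsilon_i\in\{\pm1\}$ and a nonzero linear form $f_i$ over $\mathbb F_3$:

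- For each edge $uv$, let $\epsilon_i$ be a fresh uniform sign and $f_i(c)=\epsilon_i(c_u-c_v)$. This test requires $f_i(c)\ne0$.
- For each $k$, let $\epsilon_i=x_k$ and $f_i(c)=c_{v_k}-c_o-\epsilon_i(c_{o'}-c_o)$. This test requires $f_i(c)=0$.

Draw $x$ from the given distribution, choose a proper coloring satisfying (5), and multiply it by an independent uniform sign. Split the result as $c=c^1+c^2+c^3$, with $c^1,c^2$ independent and uniform. Each test contributes four labels:

- three *cells*, the $j$th containing $\epsilon_i$ and the values of $c^j$ at the two or three vertices of the test;
- one *row*, $(f_i(c^1),f_i(c^2),f_i(c^3))$.

Cells are uniform on 18 or 54 values, and rows on 18 or 9 values. Each $x_k$ is a function of a cell.

We next compute the pair laws. The law of any two multipliers is determined by $H$. Any two of the three shares are independent and uniform, even given $c$ and all multipliers. There are three cases.

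*Two cells.* They involve at most two shares, so their law is determined by that of their multipliers.

*A cell of test $i$ and the row of test $i'$, possibly with $i=i'$.* The pair is a function of two shares and of $(\epsilon_i,\epsilon_{i'},f_{i'}(c))$. For an edge test, the random negation of $c$ makes $f_{i'}(c)$ a uniform sign independent of all multipliers. For the other tests it is zero.

*Two different rows.* Their forms are linearly independent. For tests of the same kind the supports differ, and for tests of different kinds exactly one form vanishes at $c$. Given $c$ and the multipliers, the rows are therefore independent and uniform subject to their sums. The sums of edge rows are independent uniform signs, because their multipliers are fresh. The other sums are zero.

In each case the law is computed from $H$ and the graph by enumerating boundedly many values. This proves (a).

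In a consistent assignment, cells agree on shared multipliers and shared coordinates, so they define global vectors $c^1,c^2,c^3$. Each row agrees with its cells and has a permitted sum. Hence $c^1+c^2+c^3$ is a proper coloring satisfying (5), which proves (b). ∎

### Proof of Lemma 4

Let $B=\{\xi:\mu+\Lambda\xi\in[\ell,\infty)^n\}$, and let $\nu$ be the law of $\xi$. Row $i$ of $\Lambda$ has norm $\sigma_i$. A Chernoff bound and a union bound give $\nu(B^c)\le n^{1-\gamma/(2v)}=o(1)$.

The *moment matrix* of a finite measure is the integral of $(1,\xi)(1,\xi)'$. Under $\nu$, linear forms in $(1,\xi)$ with unit coefficient vectors have uniformly bounded fourth moments. By Cauchy–Schwarz, the restriction $\nu|_B$ has moment matrix $I-\Delta$ with $\|\Delta\|=o(1)$.

Let $\mathcal C$ be the convex cone of moment matrices of finite measures on $B$. Every symmetric $M$ with $\|M-I\|\le\theta<1/2$ is the moment matrix of a multiple of a normal distribution. That distribution has mean of norm $O(\theta)$ and covariance at most $(1+O(\theta))I$. Because $\gamma>2$, we can fix $\theta>0$ so small that all these distributions give $B^c$ probability $o(1)$. The same Cauchy–Schwarz argument shows that every such $M$ is within $o(1)$ of $\mathcal C$.

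It follows that, for large $n$, $\mathcal C$ contains the ball of radius $\theta/2$ around $I$. To see this, let $M_0\notin\mathcal C$, and take a linear functional $F$ of dual norm one with $F\le F(M_0)$ on $\mathcal C$. Maximizing $F$ on the ball of radius $\theta$ gives $F(I)+\theta-o(1)\le F(M_0)$. Hence $\|M_0-I\|\ge\theta-o(1)$.

Choose a positive $\lambda=o(1)$ with $\lambda\ge2\|\Delta\|/\theta$. Some measure $\nu'$ on $B$ has moment matrix $I+(1-\lambda)\Delta/\lambda$. Then $(1-\lambda)\nu|_B+\lambda\nu'$ has moment matrix exactly $I$. It is a probability measure within $o(1)$ of $\nu$, and its image under $\xi\mapsto\mu+\Lambda\xi$ lies in $\mathcal P$. ∎

### Proof of Theorem 1

(a) Fix $P$ and $i$, and put $e=E(D_i-ED_i)^+=E(ED_i-D_i)^+$. The mean plan pays $(s+h)e$ in period $i$. Any constant $Q_i\ge ED_i$ pays at least $he$, and any $Q_i\le ED_i$ pays at least $se$. Sum over $i$ and take suprema over $P$.

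(b) A *selector* receives two Boolean formulas $\Psi_+,\Psi_-$ and returns a satisfiable one whenever there is one. A polynomial-time selector implies P = NP (Selman 1979): repeatedly select between the two restrictions of the next variable, and test the final assignment. It suffices to construct a procedure that is correct when exactly one formula $\Psi_\theta$ is satisfiable. On other inputs we stop it at its time bound and answer arbitrarily if necessary.

Assume $s\ge h$; otherwise negate the head deviation below, which exchanges the two costs. We may assume $\rho_0\ge1$. Since $\rho_0h<s+h$, we can fix an integer $M\ge2$ with
$$\frac{(s+h)M^2-sM(\rho_0+1)}{M+1}>\rho_0hM+1.\tag{6}$$

*The instance.* Let $F_+$ and $F_-$ be the mean-zero distributions on $\{-M^2,M\}$ and $\{-M^3,1\}$, respectively. Both have variance $M^3$. Put $K=2M^3$ and $X=\frac12\sum_kx_k$. Draw $X$ from either distribution, and then draw $x$ uniformly given $X$. In both cases $Ex=0$ and $Ex_jx_k=1/(K-1)$ for $j\ne k$.

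Apply Lemma 3 with these moments and
$$A=\{x:\ X\in\operatorname{supp}F_{\theta'}\text{ for some }\theta'\text{ with }\Psi_{\theta'}\text{ satisfiable}\}.$$
Apply Lemma 2 with $\eta=1/\Gamma$ and one head period with deviation $\chi X$, where $\chi=1/(\Gamma M^3)$. Take $n$ large and polynomial in the input length, so that (2) applies.

Suppose that only $\Psi_\theta$ is satisfiable. Under every $P\in\mathcal P$, the variable $X$ has mean zero and lies in the support of $F_\theta$, so its law is $F_\theta$. The signal and check deviations cancel. Consequently
$$D_i=i(\ell+1)+\chi X$$
in idle periods, and $D_i$ differs from this expression by at most 1 in the other periods.

*The selector.* Let $y_+=M$ and $y_-=1$ be the upper support points. The plan $Q_i=i(\ell+1)+\chi y_\theta$ pays $\chi hy_\theta$ in each idle period and $O(1)$ in each other period. By (2),
$$\mathrm{OPT}_S\le(n-n_0)\chi\,(hy_\theta+o(1)).$$
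Run the assumed algorithm, and let $\bar y$ be the average of $(Q_i-i(\ell+1))/\chi$ over the idle periods. Convexity and the guarantee give
$$E_{F_\theta}g(\bar y-X)\le\rho_0hy_\theta+o(1).\tag{7}$$
If $\theta=-$, then $g(t)\ge ht$ shows that $\bar y\le\rho_0+1$ for large $n$. If $\theta=+$, then
$$E_{F_+}g(\bar y-X)\ge\frac{sM(M-\bar y)+h(\bar y+M^2)}{M+1}.$$
For $\bar y\le\rho_0+1$ this is at least the left side of (6), contradicting (7). Comparing $\bar y$ with $\rho_0+1$ therefore identifies $\theta$. ∎

### Proof of Theorem 2

We use two estimates. The first is Scarf's bound. If $Y$ has mean zero and standard deviation $\tau$, then
$$Eg(z\tau-Y)=\tfrac{h-s}2z\tau+\tfrac{h+s}2E|z\tau-Y|\le\tfrac{h-s}2z\tau+\tfrac{h+s}2\kappa\tau=\sqrt{sh}\,\tau.\tag{8}$$
For the second, let $\zeta$ be integrable and put $c_\zeta=\inf_yEg(y-\zeta)$. Then
$$\lim_{R\to\infty}\inf_yE\min\{g(y-\zeta),R\}=c_\zeta.\tag{9}$$
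Indeed, for $y$ outside a fixed compact interval, $g(y-\zeta)\ge2c_\zeta$ with probability at least $1/2$. On that interval the convergence is uniform by Dini's theorem.

By (8), plan (3) costs at most $\sqrt{sh}\sum_i\varsigma_i$. Take $P$ from Lemma 4 with $\zeta$ standard normal. For any static plan and any period with $\varsigma_i>0$,
$$E_Pg(Q_i-D_i)\ge\varsigma_i\Big(\inf_yE\min\{g(y-\zeta),R\}-R\cdot o(1)\Big).\tag{10}$$
Let $R$ grow slowly with $n$. By (9), $\mathrm{OPT}_S\ge(c_\zeta-o(1))\sum_i\varsigma_i$. The normal newsvendor cost is $c_\zeta=(s+h)\varphi(\Phi^{-1}(\beta))=\sqrt{sh}/\rho$. ∎

### Proof of Theorem 3

*A good policy.* For an instance of Lemma 2, define the *cautious policy*: order up to the smallest next demand in $\mathcal S$ that is compatible with the history. It never leaves positive inventory, so these levels are always attainable. In each period it pays at most $s$ times the range of compatible demands. That range is at most $\eta$ in signal periods and zero in check and idle periods.

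Take $K\ge16$ independent uniform signs as the labels, and use the head periods
$$d_1=\ell+1+\eta\sum_{j=1}^K2^{j-K-1}x_j,\qquad d_{j+1}=\ell+1+x_j/\Gamma\quad(j=1,\dots,K).$$
Since $d_1$ determines $x$, the cautious policy costs at most $2s\eta n$. Choose $\eta$ to make this at most $\varepsilon$.

*Short formulas oscillate little.* We claim that an expression in one variable with at most $S$ leaves is piecewise polynomial, with degree at most $S$ and at most $S^{4\log_2S}$ pieces. The degree bound follows by induction. Let $p(S)$ be the largest number of pieces, so that $p(S)=1$ for $1\le S<2$.

Follow a path from the root that always enters the larger subtree. It has $k\le S-1$ side subtrees, each with at most $S/2$ leaves. Their breakpoints cut the line into at most $S\,p(S/2)$ intervals. On one such interval, the $j$th operation from the bottom of the path takes its value from a list of at most $j+1$ polynomials. This is because a sum or product preserves the length of the list, and a minimum or maximum adds one entry.

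A new breakpoint must be a root of a nonzero difference between a listed polynomial and the side polynomial. There are at most $Sk(k+1)/2$ such roots, so the interval splits into at most $S^3$ pieces. Thus $p(S)\le S^4p(S/2)$, and the claim follows by induction.

*The cost of a closed form.* Let the size be at most $S=2^{\sqrt K/4}$. Fix $j\le K/2$, and condition on $x_1,\dots,x_{j-1}$ under the reference distribution. Then $d_2,\dots,d_j$ are fixed, and
$$I_{j+1}=F(d_1)-x_j/\Gamma,\qquad F:=Q_{j+1}-D_j-\ell-1.$$
By the claim, the indicator of $F\ge0$ changes at most $(2S+1)2^{K/4}\le2^{K/2-1}$ times along the line.

The variable $d_1$ is uniform on $2^{K-j+1}$ points, along which $x_j$ alternates. Group them into $2^{K-j}\ge2^{K/2}$ consecutive pairs. The indicator is constant on at least half of the pairs, and one member of each such pair has $|I_{j+1}|\ge1/\Gamma$. Hence the policy costs at least
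$$\lfloor K/2\rfloor\,\frac{\min\{s,h\}}{4\Gamma}.$$
Taking $K=\lfloor n^\delta\rfloor$ as in (2) proves the first assertion with $b=\delta/3$. For a fixed margin, take $\Gamma$ to be a sufficiently large constant. Then $r+|W|$ is constant, and $K$ can be proportional to $n$. ∎

### Proof of Theorem 4

We again construct a selector. Apply Lemma 3 with $K=3$, $H=I$, and
$$A=\{x:\Psi_{x_1x_2x_3}\text{ is satisfiable}\}.$$
The uniform distribution on the four vectors with a given product has the required moments. Apply Lemma 2 with $n$ as in (2), $\eta=4^{-n}$, and head deviations $\eta x_1$, $\eta x_2$, and $x_3/\Gamma$. The instance has polynomial bit length.

Suppose that only $\Psi_\theta$ is satisfiable. Then $x_3=\theta x_1x_2$ throughout $\mathcal S$, so the cautious policy gives $2^n\,\mathrm{OPT}_D\le2sn2^{-n}$.

Run the assumed algorithm on the history $d_1=d_2=\ell+1+\eta$, and compute $Y=Q_3-D_2-\ell-1$. This history has reference probability $1/4$, and on it $I_3=Y-\theta/\Gamma$. If $\theta Y\le0$, the policy costs at least $\min\{s,h\}/(4\Gamma)$, which violates the guarantee for large $n$. Hence $\theta$ is the sign of $Y$. ∎

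### Proof of Theorem 5

Put $Y_i=\hat d_i+z\tau_i-d_i$. Under (4), $I_i=\max\{Y_i,I_{i-1}-d_i\}$. Thus $I_i\ge Y_i$, and the demand floor gives
$$I_i^+\le Y_i^++\sum_{j<i}\big(Y_j-(i-j)\ell\big)^+.$$
We have $\sum_{k\ge1}(Y_j-k\ell)^+\le Y_j^2/(2\ell)$, and $EY_j^2=\kappa^2\tau_j^2$ under every $P\in\mathcal P$. Together with (8), this bounds the cost by
$$\sqrt{sh}\sum_i\tau_i+\frac{h\kappa^2}{2\ell}\sum_i\tau_i^2\ \le\ \sqrt{sh}\Big(1+\frac{\kappa^2\sqrt{h/s}}{2\ell}\max_i\sigma_i\Big)\sum_i\tau_i.$$

For the lower bound, take any policy and extend it measurably to all real histories. When $d=\mu+\Lambda\xi$, the variable $Q_i-D_i+\tau_i\xi_i$ depends only on $\xi_1,\dots,\xi_{i-1}$. Conditioning on these variables and applying Lemma 4 gives (10) with $\tau_i$ in place of $\varsigma_i$. Therefore $\mathrm{OPT}_D\ge(c_\zeta-o(1))\sum_i\tau_i$. A standard normal $\zeta$ proves the first assertion.

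For the second, let $\zeta$ equal $\sqrt{s/h}$ with probability $1-\beta$ and $-\sqrt{h/s}$ otherwise. It has mean zero and variance one. The convex function $Eg(y-\zeta)$ equals $\sqrt{sh}$ between the two support points, so $c_\zeta=\sqrt{sh}$. The range of $\zeta$ has length $2\kappa$, so Hoeffding's lemma permits $v=\kappa^2$ in Lemma 4. ∎

### Proof of Proposition 1

Mix into the reference distribution, with weight $\lambda$, the law of independent demands uniform on $\{\mu_i\pm1/(\Gamma+1)\}$. The means, floor, and margin are preserved. The covariance becomes $(1-\lambda)\Sigma+\lambda I/(\Gamma+1)^2$, which is positive definite. Each lower bound on a policy's cost holds under the reference distribution, so it loses only a factor $1-\lambda$.

It remains to preserve the upper bounds on the optimum. Call a quantity *negligible* if its magnitude is at most a fixed polynomial in $n/\eta$ times a fixed positive power of $\lambda$. Take any distribution in the new set $\mathcal P$, and define $y$ from the signal periods. Its first two moments have negligible errors. The largest discrepancy $e$ between a demand and its listed expression in $y$ has negligible mean square.

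With $u,v$ as in the proof of Lemma 2, inequality (1) now gives $u+v\le1+e$. Hence
$$(1+e)^2-\|y^t\|^2\ge2uv\ge0.$$
The left side has negligible mean, as does $(\sum_jy_j^t-1)^2$. Also $u\ge\|y^t\|/\sqrt r$. By Markov's inequality, outside an event of negligible probability, every $y^t$ is negligibly far from a coordinate vector. Its distance to the nearest one never exceeds $2+e$, so that distance has negligible mean square.

The rounded labels therefore have the prescribed pair laws up to negligible errors, and they are inconsistent with negligible probability. We obtain a random $d^\circ\in\mathcal S$ such that $E\|d-d^\circ\|$ is negligible.

In Theorem 1(b), the cost of a plan is Lipschitz in $d$. The variable $d_1^\circ$ has the original two-point support and a negligible error in its mean. The upper bound thus changes negligibly.

In Theorems 3 and 4, distinct values of any coordinate of $\mathcal S$ differ by at least $\eta2^{-n}$ for large $n$. Round each observed demand to the nearest such value, and place the order that the cautious policy would place on the rounded history. Order nothing if that history is incompatible with $\mathcal S$. Cumulative orders remain $O(n)$, and the rounded demands equal $d^\circ$ except with probability at most $2^{n+1}E\|d-d^\circ\|/\eta$.

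Taking $\lambda=(\eta2^{-n})^C$ for a large constant $C$ makes every additional cost at most $\eta$ and keeps the reductions polynomial. The three proofs then apply as before. ∎
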